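# The Worst-Case Loss of the Best Index Policy for Multi-Armed Bandits with Setup Costs and Delays

Claude

*Autonomous unpublished manuscript*

**Abstract:** Banks and Sundaram showed in 1994 that no index policy is always optimal for the discounted multi-armed bandit problem with switching penalties. Numerical studies have nevertheless found the index policy of Asawa and Teneketzis to be nearly optimal. We determine how good an index policy can be in the worst case, measuring its loss by the ratio of the optimal value to its own. With discount factor $\beta$ and horizon $H=1/(1-\beta)$, the Asawa–Teneketzis index has loss exactly $1/(1-\beta^2)\sim H/2$. For $\beta\ge0.683$, the least loss of any index is exactly the positive root of $(1+\beta)\rho^2-\rho=\beta H$, so $\rho\sim\sqrt{H/2}$. It is attained by adding a fictitious delay to every setup, and hence a minimax index is computed by Niño-Mora's two-stage algorithm for setup delays. Without setup costs, and with mean delays at most $T\le H$, the least loss has order $T^{1/3}$. Randomizing the indices lowers the least loss in the general model to $(\log H)^{1-o(1)}$. Thus, no index computed project by project, even at random, guarantees a constant fraction of the optimal value.

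**Keywords:** multi-armed bandits; setup delays; setup costs; index policies; hysteresis; worst-case analysis

## 1. Introduction

### 1.1. Background

In the classic *multi-armed bandit problem*, one of several Markovian projects is worked on in each period, while the others stay frozen. Discounted reward is maximized by working on a project of largest *Gittins index* [1]. The force of this result is that the index of a project is computed with no knowledge of its competitors.

In the *multi-armed bandit problem with switching penalties* (MABPSP), starting or resuming a project costs money or time. Banks and Sundaram [2] proved that no index is then optimal in all instances. Asawa and Teneketzis [3] proposed an index, called here the *AT index*, that partly characterizes optimal policies. Niño-Mora gave fast algorithms for it, first under setup costs [4] and then under state-dependent setup costs and delays [5]. In the experiments of [5], on random instances with two or three projects, the average optimality gap of the AT index policy stays below 0.25%.

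### 1.2. Index Policies and Known Performance Guarantees

The theorem in [2] does not say how much an index must lose, and the closest known guarantees point toward a bounded factor. Li and Liu [6] show that an index of AT type is within a constant factor of optimal in an undiscounted cost-minimization model with a uniform switching cost. Farias and Madan [7] and Guha and Munagala [8] obtain constant factors for finite-horizon problems in which abandoned projects cannot be resumed, and [8] also treats metric switching costs.

The policies in [7,8] are derived from a relaxation that couples all the projects, so they are not index policies in the sense of [2,5]. We know of no earlier determination of the best multiplicative guarantee that an index can give for the MABPSP.

### 1.3. Motivation and Goals

Our first goal is to find out whether the near-optimality observed in [5] reflects a guarantee, and whether the AT index is the best index to use. The second is to relate the best guarantee to the length of the setup delays. The third is to decide whether randomization overcomes the limits of deterministic indices.

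### 1.4. Contributions

Concerning the first goal, Theorem 1 gives the exact worst-case loss of the AT index, and the exact minimum loss over all indices. The minimum is attained by a *padded* AT index, which charges each setup $p$ fictitious periods. Table 1 gives some values. Padding turns even a pure switching-cost model into one with setup delays, which is the case solved algorithmically in [5].

**Table 1.** Worst-case ratio of the optimal value to the value of an index policy.

| $\beta$ | AT index | best index | optimal padding $p$ |
|---|---|---|---|
| 0.90 | 5.26 | 2.46 | 1.93 |
| 0.95 | 10.26 | 3.39 | 2.88 |
| 0.99 | 50.25 | 7.31 | 6.81 |
| $\beta\to1$ | $\sim H/2$ | $\sim\sqrt{H/2}$ | $\sim\sqrt{H/2}$ |

As for the second goal, Theorem 2 shows that, without setup costs and with mean delays at most $T\le H$, the least loss has order $T^{1/3}$, uniformly in $\beta\ge1/2$. The AT index has loss of order at least $T^{1/2}$.

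Regarding the third goal, Theorem 3 shows that a random padding has loss $O(\log H)$, and that every randomized index has loss $\Omega(\log H/(\log\log H)^4)$. The lower bound is the hardest result of the paper. In contrast, paddings tuned to the whole instance give loss at most 2. The unbounded losses are therefore caused by computing each index in isolation.

### 1.5. Structure of the Paper and Notation

Section 2 describes the model and the padded index. Section 3 gives the bounds used throughout. Sections 4, 5 and 6 prove the three theorems, and Section 7 concludes. Table 2 lists the main notation.

**Table 2.** Main notation.

| Symbol | Meaning |
|---|---|
| $\beta$, $H=1/(1-\beta)$ | discount factor, horizon |
| $R_i$, $c_i$, $\xi_i$, $\phi_i$ | reward, setup cost, setup delay, delay transform |
| $V^*$, $V$ | optimal value, value of an index policy |
| $r_i^\tau$, $g_i^\tau$ | reward and work metrics of a session |
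| $W_i(\lambda)$, $w_i(\lambda)$ | surplus at price $\lambda$, with and without setup |
| $\gamma_i$, $\sigma_i$, $p$ | Gittins index, padded switching index, padding |

## 2. MABPSP Model and the Padded Index

An instance consists of finitely many independent projects. Each is a finite Markov chain with a given initial state. A period of work in state $i$ yields a reward $R_i\ge0$ and causes a transition. To start or resume a project in state $i$, one pays $c_i\ge0$, waits an independent random number $\xi_i$ of periods, and then works on it for at least one period. We write $\phi_i\triangleq\mathbb E[\beta^{\xi_i}]$, where $0<\beta<1$.

This is the normalized form of the model in [5], in which setdown penalties have been absorbed into the other parameters. As in the experiments there, no project is initially set up. We also allow the decision-maker to retire with no further reward, so that the optimal expected discounted net reward $V^*$ is nonnegative.

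Two subclasses will appear in the lower bounds. In class $\mathcal C$ there are no delays, and one setup cost is common to all states and projects. In class $\mathcal D$ there are no setup costs.

### 2.1. Index Rules and Their Loss

An *index rule* assigns to each project a *continuation index* $\lambda(1,i)$ and a *switching index* $\lambda(0,i)$. These are arbitrary real functions of the state $i$, of $\beta$, and of that project's parameters. The first applies to the *incumbent*, which is the project just worked on, and the second applies to the others.

The resulting policy engages a project of largest index, and retires if no index is positive. Ties go to the incumbent, and then to the lowest label.

In a *randomized index rule*, the indices of a project may also depend on a random seed common to all projects and on a private seed. Private seeds are independent and identically distributed, and all seeds are drawn at time 0.

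The *loss* of a rule is the supremum of $V^*/V$ over instances with $V^*>0$, where $V$ is the expected value of its policy. The ratio is infinite if $V\le0$.

### 2.2. Session Metrics

A *session* is a setup followed by $\tau\ge1$ consecutive periods of work, where $\tau\le\infty$ is a stopping time of the project's chain $X(t)$. Put $F_i^\tau\triangleq\mathbb E_i[\sum_{t<\tau}\beta^tR_{X(t)}]$ and $G_i^\tau\triangleq\mathbb E_i[\sum_{t<\tau}\beta^t]$. The reward and work metrics of the session are

$$r_i^\tau\triangleq-c_i+\phi_iF_i^\tau,\qquad g_i^\tau\triangleq(1-\phi_i)H+\phi_iG_i^\tau=H\big(1-\mathbb E_i[\beta^{\xi_i+\tau}]\big)\in[1,H].$$

For a price $\lambda$ per period, define $w_i(\lambda)\triangleq\max_\tau(F_i^\tau-\lambda G_i^\tau)$ and

$$W_i(\lambda)\triangleq\max_\tau\,(r_i^\tau-\lambda g_i^\tau)=-c_i-\lambda(1-\phi_i)H+\phi_iw_i(\lambda).\tag{1}$$

The function $W_i$ is convex and piecewise linear, with slopes in $[-H,-1]$. For $\lambda\ge0$ we have $J_i(\lambda)\triangleq W_i(\lambda)^+\le w_i(\lambda)^+$.

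We use the following standard facts on optimal stopping [1,9]. The Gittins index $\gamma_i\ge0$ is the zero of the decreasing function $w_i$, and

$$w_i(\lambda)=R_i-\lambda+\beta\,\mathbb E_i[w_{X(1)}(\lambda)^+].$$

The maxima above are attained by continuing, after the first period, while $\gamma_{X(t)}\ge\lambda$, and equally while $\gamma_{X(t)}>\lambda$. Further, $w_i(\lambda)^+$ bounds the expected discounted sum of $R-\lambda$ over the periods worked, under any nonanticipative schedule with interruptions.

### 2.3. The Padded AT Index and Its Computation

For $p\ge0$, the *$p$-padded rule* has continuation index $\gamma_i$ and switching index

$$\sigma_i\triangleq\max_\tau\frac{r_i^\tau}{p+g_i^\tau}.\tag{2}$$

The AT index is the case $p=0$. Let $\alpha=H/(H+p)$. Then $\alpha(p+g_i^\tau)=(1-\alpha\phi_i)H+\alpha\phi_iG_i^\tau$, so $\sigma_i$ is the AT switching index for setup costs $\alpha c_i$ and delay transforms $\alpha\phi_i$. The two-stage algorithm of [5] therefore computes the padded index of an $n$-state project in $(4/3)n^3+O(n^2)$ operations.

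Since $W_i(\sigma_i)=p\sigma_i$ and the slopes of $W_i$ are at most $-1$,

$$W_i(\lambda)\ge(1+p)\sigma_i-\lambda\ \text{ for }\lambda\le\sigma_i,\qquad W_i(\lambda)\le(1+p)\sigma_i-\lambda\ \text{ for }\lambda\ge\sigma_i.\tag{3}$$

Also $W_i(\gamma_i)\le0\le p\gamma_i$, which gives the hysteresis property $\sigma_i\le\gamma_i$.

## 3. Bounds on Optimal and Index Policy Values

A project label $m$ used as a subscript on $W$, $J$ or $\sigma$ refers to the initial state of project $m$.

### 3.1. An Upper Bound on the Optimal Value

On $[0,\infty)$ the function $J_m$ is convex, has slopes in $[-H,0]$, and eventually vanishes. Hence there are independent bounded random variables $Z_m\ge0$ with

$$H\,\mathbb E[(Z_m-\lambda)^+]=J_m(\lambda),\qquad\lambda\ge0.$$

The next result is a version of the Whittle integral bound [9,10], in the random-variable form used in [11].

**Lemma 1.** *For every $\lambda\ge0$, $\;V^*\le H\,\mathbb E[\max_mZ_m]\le H\lambda+\sum_mJ_m(\lambda)$.*

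**Proof.** Define $U=H\,\mathbb E[\max_mZ_m]$ in the same way at every joint state. Consider a session with stopping time $\tau$ on a project in state $i$. Prolonging it optimally at price $\lambda\ge0$ is feasible in (1), and $w_j^+\ge J_j$ for every state $j$. Thus,

$$H\lambda+J_i(\lambda)\ge r_i^\tau+\mathbb E_i\big[\beta^{\xi_i+\tau}\big(H\lambda+J_{X(\tau)}(\lambda)\big)\big].$$

Let $Y$ be the maximum of 0 and the variables of the other projects, so that $U=\mathbb E[HY+J_i(Y)]$. Averaging over $\lambda=Y$ shows that $U$ is at least the session's reward plus the expected discounted value of $U$ at its end. Iterating over the sessions of a stationary optimal policy, and using $U\ge0$, gives the first inequality. The second follows from $\max_mZ_m\le\lambda+\sum_m(Z_m-\lambda)^+$. □

### 3.2. A Lower Bound for Padded Policies

Let project $m$ use padding $p_m$. Number the projects in order of initial priority. Let $\sigma_1\ge\dots\ge\sigma_K>0$ be the positive initial switching indices, and redefine $\sigma_m=0$ for all $m>K$. If $K=0$ then $V^*=0$ by Lemma 1, so assume $K\ge1$.

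The *threshold* of a session is the maximum of 0 and the switching indices of the other projects.

**Lemma 2.**

(a) *A session with threshold $\theta$, on a project with padding $p$ in state $i$, has metrics satisfying*
$$r=\theta g+W_i(\theta)\ge(1+p)\sigma_i+\theta(g-1)\ge\theta(p+g).$$
*If it ends in state $j$, then $\sigma_j\le\gamma_j\le\theta$. Successive thresholds are nonincreasing.*

(b) *Put $L_{K+1}=0$ and $L_m=(1+p_m)\sigma_m+\beta\min\{H\sigma_{m+1},L_{m+1}\}$. Then*
$$V\ge W_1(\sigma_2)+\sigma_2+\beta\min\{H\sigma_2,L_2\}\ge L_1.$$

**Proof.** (a) The session continues while the Gittins index is positive and at least $\theta$. This attains $W_i(\theta)$. The inequalities follow from (3) and $\theta\le\sigma_i$. When the session ends, all switching indices are at most $\theta$, and so is the next threshold.

(b) Projects are first started in the order $1,2,\dots$. We show by backward induction that the conditional value from the first start of project $m$ is at least $L_m$.

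Let $\zeta\in[1,\infty]$ be the time from then until project $m+1$ is first started. Meanwhile all thresholds are at least $\sigma_{m+1}$, and the policy does not retire if $\sigma_{m+1}>0$. By (a), the first of these sessions earns at least $(1+p_m)\sigma_m+\sigma_{m+1}(g-1)$, and each later one at least $\sigma_{m+1}g$. The value is therefore at least

$$(1+p_m)\sigma_m+\mathbb E\big[(\beta-\beta^\zeta)H\sigma_{m+1}+\beta^\zeta L_{m+1}\big]\ge L_m.$$

For $m=1$ the first threshold equals $\sigma_2$. Using the exact reward $W_1(\sigma_2)+\sigma_2+\sigma_2(g-1)$ in this argument gives the stronger bound. □

### 3.3. Projects That Are Not Worth Resuming

A *stream* is a nonnegative, eventually constant sequence $(y_0,y_1,\dots)$. We represent it by a deterministic chain $0\to1\to\cdots$ with at least two states, the last one absorbing. Fix $\varepsilon>0$ and a finite family of streams bounded by $\bar y$. We turn the family into projects in either of two ways:

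- In class $\mathcal C$, take $c=H\bar y$, $R_0=y_0+c$, and $R_i=y_i$ for $i\ge1$.
- In class $\mathcal D$, take $R_i=y_i$ and $\xi_0=0$. For $i\ge1$, take a constant delay so long that $\phi_iH\bar y\le\varepsilon$.

In both cases, a schedule that never resumes a project earns exactly the stream rewards.

Given indices for a collection of such projects, list them by decreasing $\lambda(0,0)$, with ties resolved by label. The *one-pass schedule* follows this list. It works on each project for one period, and then for as long as its continuation index is at least the value $\lambda(0,0)$ of its successor. It works on the last project forever.

**Lemma 3.** *The index policy earns at most $\varepsilon$ more than the one-pass schedule.*

**Proof.** Until it first retires or resumes a project, the index policy chooses the best among the incumbent and the untouched projects. It thus agrees with the one-pass schedule up to that time. Afterwards it earns at most $H\bar y-c=0$ in class $\mathcal C$, and at most $\varepsilon$ in class $\mathcal D$. The one-pass schedule earns a nonnegative amount. □

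## 4. The Minimax Index Rule

Define

$$\rho\triangleq\frac{1+\sqrt{1+4\beta(1+\beta)H}}{2(1+\beta)},\qquad b^*\triangleq\frac{\beta H\rho}{H-\rho}.$$

Then $(1+\beta)\rho^2-\rho=\beta H$ and $1<\rho<H$, so $b^*>1$. Substitution gives

$$\frac{Hb^*}{b^*+\beta H}=\rho=1+\frac{\beta^2H}{(1+\beta)b^*}.\tag{4}$$

**Theorem 1.** *The following holds:*

(a) *The AT rule has loss exactly $1/(1-\beta^2)$.*

(b) *The $(b^*-1)$-padded rule has loss at most $\rho$.*

(c) *If $\beta^3+\beta\ge1$, in particular if $\beta\ge0.683$, every index rule has loss at least $\rho$.*

*The lower bounds hold within either class $\mathcal C$ or $\mathcal D$, with deterministic two-state projects.*

We first bound the loss for an arbitrary padding.

**Proposition 1.** *With $b=1+p$, the loss of the $p$-padded rule is at most*

$$\max\left\{\frac{Hb}{b+\beta H},\ 1+\frac{\beta^2H}{(1+\beta)b}\right\}.$$

**Proof.** If $K=1$, Lemmas 1 and 2 give $V^*\le W_1(0)\le V$. Otherwise, scale rewards and costs so that $\sigma_2=1$. Put $s_1=1$, $s_m=\sigma_m$ for $m\ge2$, and $u=W_1(1)-p\ge0$. Unrolling Lemma 2(b) shows that, for some $k\ge1$,

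$$V\ge A\triangleq u+\sum_{m\le k}\beta^{m-1}bs_m+\beta^kHs_{k+1}.$$

For $\lambda\ge1$, the slope bound gives $J_1(\lambda)\le u+(bs_1-\lambda)^+$ and $J_m(\lambda)\le(bs_m-\lambda)^+$ for $m\ge2$. Let $Z'_m$ be independent, equal to $bs_m$ with probability $1-\beta$ and to 0 otherwise. Then $H\,\mathbb E[(Z'_m-\lambda)^+]=(bs_m-\lambda)^+$.

In $H\,\mathbb E[\max\{1,Z_1,Z_2,\dots\}]$, replace $Z_m$ by $Z'_m$ one at a time, conditioning on the other variables. The first replacement lowers the expression by at most $u$, and the others do not lower it. Since $s_m$ is nonincreasing, Lemma 1 yields

$$V^*\le U\triangleq u+\sum_{m\ge1}\beta^{m-1}\max\{1,bs_m\}.$$

Write $s=s_{k+1}$. If $bs\ge1$, the first $k$ terms of the two sums agree, so $U-A\le\beta H(b-1)s$. Also $A\ge(b+\beta H)s$. Hence $U/A\le Hb/(b+\beta H)$.

If $bs<1$, then $k\ge2$, since $s_2=1$. The first two terms agree, and the term $m\ge3$ contributes at most $\beta^{m-1}$ to $U-A$. Hence $U-A\le\beta^2H$, while $A\ge(1+\beta)b$. □

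**Proof of Theorem 1.** (a) Proposition 1 with $b=1$ gives the upper bound. For the lower bound, take the streams $(1+\varepsilon,1,1,\dots)$ and $(1+\varepsilon,0,0,\dots)$, labelled in this order. Both have initial AT switching index $1+\varepsilon$. After one period the first has continuation index 1. By Lemma 3, $V\le(1+\varepsilon)(1+\beta)+\varepsilon$, whereas $V^*\ge H$. Let $\varepsilon\to0$.

(b) This follows from Proposition 1 and (4).

(c) Write $b=b^*$ and fix $0<\varepsilon<1$. Consider the streams

$$\mathsf Q=(b,0,0,\dots),\qquad\mathsf P_a=(ab,a,a,\dots),$$

where $a$ ranges over $1,1+\varepsilon,(1+\varepsilon)^2,\dots$, up to a last value $\bar a\ge2b\rho$. Given a rule, say that $\mathsf P_a$ *leads* if its initial switching index is at least that of $\mathsf Q$.

Suppose that $\mathsf P_{\bar a}$ does not lead, and put it together with $N$ copies of $\mathsf Q$. Then $V\le bH+\beta^N\bar abH+\varepsilon$ and $V^*\ge\bar aH\ge2\rho bH$. Letting $N\to\infty$ shows that the loss is at least $\rho$.

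Otherwise, let $a$ be the least value for which $\mathsf P_a$ leads, and give this project label 1. There are two cases.

*Case 1: the continuation index of $\mathsf P_a$ in its absorbing state is at least the initial switching index of $\mathsf Q$.* Take $\mathsf P_a$, $\mathsf Q$, and $N$ further projects. These are copies of $\mathsf Q$ if $a=1$, and of $\mathsf P_{a/(1+\varepsilon)}$ otherwise. The list starts with $\mathsf P_a,\mathsf Q$, so the one-pass schedule stays on $\mathsf P_a$ and earns $a(b+\beta H)$. Working once on each further project earns at least $(1-\beta^N)Hab/(1+\varepsilon)$. By (4) and Lemma 3, the loss is at least $\rho/(1+\varepsilon)^2$.

*Case 2: that continuation index is smaller.* Take only $\mathsf P_a$ and $\mathsf Q$. The one-pass schedule earns $b(a+\beta)$. Working once on $\mathsf Q$ and then forever on $\mathsf P_a$ earns $f(a)$ times as much, where

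$$f(a)=\frac{b+\beta a(b+\beta H)}{b(a+\beta)}.$$

This function is monotone on $[0,\infty)$, with $f(0)=1/\beta$ and, by (4), $f(1)=\rho$. The quadratic equation for $\rho$ shows that $\rho\ge1/\beta$ exactly when $\beta^{-2}\le\beta H$, that is, when $\beta^3+\beta\ge1$. Thus $f$ is nondecreasing and $f(a)\ge\rho$. The loss is at least $\rho/(1+\varepsilon)$.

Letting $\varepsilon\to0$ completes the proof. □

The proof identifies the obstruction. An incumbent sees the priority of its best competitor, but not how many competitors stand behind it.

## 5. How Does the Loss Depend on the Setup Delays?

The instances above have large penalties. The loss remains polynomial in the delay when delays are short relative to the horizon.

**Theorem 2.** *Let $\beta\ge1/2$, and let $T$ be an integer with $1\le T\le H$. On instances with no setup costs and with $\mathbb E[\xi_i]\le T$ in every state:*

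(a) *the $T^{1/3}$-padded rule has loss at most $52\,T^{1/3}$;*

(b) *every index rule has loss at least $T^{1/3}/24$;*

(c) *the AT rule has loss at least $T^{1/2}/24$.*

**Proof.** (a) Let $p=T^{1/3}$. Jensen's inequality gives $\phi_i\ge\beta^T\ge\beta^H\ge1/4$, and hence $(1-\phi_i)H\le T$.

Let the $k$th session of the padded policy have threshold $\theta_k$ and reward metric $r_k$. Call it *early* if it starts before time $H$, and let $\theta$ be the threshold of the last early session. If $\theta>0$, the early sessions cover $[0,H)$. Lemma 2(a) then gives

$$\mathbb E\Big[\sum_{k\text{ early}}r_k\Big]\le4V,\qquad H\,\mathbb E[\theta]\le\frac{V}{1-\beta^H}\le2V,\qquad r_k\ge p\theta_k.\tag{5}$$

Draw in advance the state sequence of each project. Run on these sequences both the early sessions and, with independent delays, an optimal policy. Call a step of a sequence *used* if it is worked in an early session.

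Step $t=0,1,\dots$ of an early session cannot be worked by the optimal policy before time $t$. A session's metric $F$ equals $r_k/\phi_i\le4r_k$. By (5), the optimal policy thus earns at most $16V$ from used steps.

Now condition on the history of the early sessions. They reveal the sequences one step at a time, so the unused parts remain independent Markov chains. Charge the optimal policy $\Lambda=(1+p)\theta$ for each period spent on an unused step, or on setting up a project that had no early session. The discounted charges total at most $H\Lambda$. We bound each project's expected surplus over its charges.

A project with no early session has $\sigma_m\le\theta$, so its surplus is at most $J_m(\Lambda)=0$ by (3). A project with an infinite early session has no unused steps.

Any other project was left in some state $j$ by its last early session $k$, and has surplus at most $w_j(\Lambda)^+$. Here $\gamma_j\le\theta_k$ and $\sigma_j\le\theta$. The bound vanishes unless $\Lambda<\theta_k$. In that case (1), (3) and (5) give

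$$w_j(\Lambda)\le w_j(\theta)\le4(p+T)\theta\le\frac{8T\theta_k}{p}\le\frac{8Tr_k}{p^2}=8p\,r_k.$$

Summing and using (5), we obtain $V^*\le16V+2(1+p)V+32pV\le52pV$.

(b) Let $q=\lfloor T^{1/3}\rfloor$. Take $N$ copies of a deterministic project that pays $q$ once, then 1 for $q^2$ periods, and then 0. Let $\xi_0=0$ and $\xi_i=T$ for $i\ge1$. Let $d\le q^2$ be the largest integer such that $\lambda(1,i)\ge\lambda(0,0)$ for $1\le i\le d$.

Suppose $d\ge q$. After starting a new copy, the policy starts another only after $q$ periods of work or after a delay $T\ge q$. Hence $V\le H+q/(1-\beta^q)\le3H$, since $1-\beta^q\ge q/(2H)$. As $N\to\infty$, $V^*\to qH$.

Suppose $d<q$, and take $N=\lceil H/q^2\rceil$. Then $V^*\ge H(1-\beta^H)\ge H/2$. While an untouched copy remains, a first session earns at most $2q$. First sessions therefore earn at most $2qN+q^2\le5H/q$ in total. Every other session earns at most $q^2/T\le1/q$ times its discounted setup time. Hence $V\le6H/q$.

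In both cases the loss is at least $q/12\ge T^{1/3}/24$.

(c) Let $\ell=\lfloor\sqrt T\rfloor$. Use $N=\lceil H/\ell\rceil$ copies of a project paying 2 once and then 1 for $\ell$ periods, with the same delays. The AT rule has $d=0$. The last argument gives $V\le2N+\ell+H\ell/T\le6H/\ell$ and $V^*\ge H/2$. □

## 6. Can Randomization Restore a Constant Guarantee?

**Theorem 3.**

(a) *Let each project draw its padding uniformly from the powers of two in $[1,3H]$. This randomized rule has loss at most $4\log_2(6H)$.*

(b) *There is an absolute constant $c_0>0$ such that, for all large $H$, every randomized index rule has loss at least*
$$c_0\,\frac{\log H}{(\log\log H)^4}.$$
*This holds within either class $\mathcal C$ or $\mathcal D$, with deterministic projects.*

### 6.1. Random Padding

**Proof of Theorem 3(a).** Since $\sigma_m\ge\sigma_{m+1}$, we have $L_m\ge p_m\sigma_m+\min\{H\sigma_{m+1},L_{m+1}\}$. Thus, for fixed paddings, $V\ge\sum_{m\le k}p_m\sigma_m+H\sigma_{k+1}$ for some $k$. It follows that

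$$V\ge\min\Big\{H\lambda,\ \sum_{m:\,\sigma_m\ge\lambda}p_m\sigma_m\Big\}\qquad\text{for every }\lambda>0.\tag{6}$$

Let $v>0$ solve $\sum_mJ_m(v)=Hv$. Lemma 1 gives $V^*\le2Hv$.

If $J_m(v)>0$, the slope bounds give $x_m\triangleq2W_m(v/2)/v\in[1,3H]$. Call such a project *lucky* if $x_m/2<p_m\le x_m$. This has probability at least $1/\log_2(6H)$. A lucky project has $\sigma_m\ge v/2$ and $p_m\sigma_m\ge J_m(v)/2$. By (6) with $\lambda=v/2$, the value is at least half the sum of $J_m(v)$ over lucky projects. Its expectation is therefore at least $Hv/(2\log_2(6H))$. □

If every project is told the single number $v$, it can take $p_m=J_m(v)/v$. Then (6) with $\lambda=v$ gives $V\ge Hv\ge V^*/2$. This is the price-balancing idea behind the Lagrangian policies of Guha and Munagala [8].

### 6.2. A Random Family of Hard Instances

The argument of Section 4 fails for randomized rules. When priorities are random, the gap between a project and its successor carries information about the number of competitors. We construct instances in which this information is of little use.

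Let $n=2^\nu$ be large and put $D=\nu+1$. A *profile* is a nondecreasing integer sequence $x=(x_1,\dots,x_n)$ with increments at most $D$. Its entries lie in the set of *levels* $\{0,\dots,nD\}$, which has at most $n^2$ elements. We need a random profile that is hard to predict in the sense of [12]. The multiscale construction below follows Häggström and Mossel [13].

**Lemma 4.** *There is a random profile $X$ such that, for every fixed sequence $\chi$,*

$$\mathbb P\big(\#\{j:X_j=\chi_j\}\ge96D^2\big)\le n^{-12}.$$

**Proof.** Attach an independent uniform variable $U_I\in[0,1]$ to each dyadic block $I\subseteq\{1,\dots,n\}$, and set

$$X_j=\Big\lfloor\sum_IU_I\,|I\cap\{1,\dots,j\}|\Big\rfloor.$$

Each integer lies in $D$ blocks, so $X$ is a profile. Let $\mathcal F_j$ be generated by the $U_I$ with $\min I\le j$.

The set $\{j+1,\dots,j+d\}$ contains a dyadic block of length above $d/4$. Conditioning on the variables of all other blocks gives $\mathbb P(X_{j+d}=\chi_{j+d}\mid\mathcal F_j)\le4/d$. After any stopping time, the conditional expected number of further matches is thus at most $4(1+\ln n)\le4D$. By Markov's inequality, $8D$ further matches have conditional probability at most $1/2$. Applying this $12D$ times proves the bound. □

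Let $B=n^{11}$, and let $H_0$ be the power of two in $(H/2,H]$. Choose the largest $\nu$ with $B^{2n(D+1)}\le H_0$. Then

$$D=\Theta(\log\log H),\qquad n=\Theta\big(\log H/(\log\log H)^2\big).\tag{7}$$

For a *stage* $j\in\{1,\dots,n\}$ and a level $k$, put

$$z(j,k)=B^{k-(D+1)j},\qquad\ell(j,k)=B^{k+(D+2)j},\qquad N(j,k)=H_0/\ell(j,k).$$

The stream of profile $x$ consists of $n$ blocks followed by zeros. Block $j$ pays $z(j,x_j)$ per period for $\ell(j,x_j)$ periods. From one block to the next, the reward per period falls by a factor of at least $B$, and the total reward rises by a factor of at least $B$. We encode this finite family as in Section 3.3, with $\varepsilon=\min_{j,k}z(j,k)/n$.

Let $q_{jk}=\mathbb P(X_j=k)$. If $q_{jk}>0$, the *layer* $\mathcal L_{jk}$ consists of:

- $n$ *groups*, each made of $N(j,k)$ projects with a common profile;
- $N(j,k)$ *single* projects, each with its own profile.

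All these profiles are drawn independently from the law of $X$ given $X_j=k$. If $q_{jk}=0$, the layer is empty. Write $\mathcal L_{j,<k}$ for the union of the layers of stage $j$ with levels below $k$.

Independently of the layers, draw a profile $X$. The random instance $\mathcal I_j$ consists of $\mathcal L_{j,<X_j}$ and a *test group* of $N(j,X_j)$ projects with profile $X$. Every project receives an independent uniform tie-breaking number, and labels follow the order of these numbers. The law of $\mathcal I_j$ does not depend on the rule.

Fix a rule and condition on its common seed. Give every project a private seed. Distinguish one *tagged* test project, the same for all stages.

Define the *position* of a project as the probability that an independent project, with profile distributed as $X$, precedes it in the one-pass list. Almost surely, the list is in increasing order of position. The position $S$ of the tagged project is uniform on $[0,1]$, and $(X,S)$ is independent of the layers. Let $\mu_x$ be the law of $S$ given $X=x$.

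At stage $j$, the *dwell* of a project in a collection is the number of periods of its block $j$ that the one-pass schedule would work on if it reached that project. It depends only on the project and its successor. It cannot decrease when other projects are deleted.

Let $\Phi_j\in[0,1]$ be the tagged project's dwell in $\mathcal I_j$, divided by $\ell(j,X_j)$ and multiplied by $\beta^t$, where $t\le\infty$ is its starting time. Almost all the value of $\mathcal I_j$ lies in block $j$ of the test projects, so we aim to show that $\Phi_j$ is small on average.

For this purpose we add the layer of the test group's own level, forming $\mathcal Q_j=\mathcal I_j\cup\mathcal L_{jX_j}$. Let $E_j$ be the event that the tagged project's successor in $\mathcal Q_j$ belongs to the added layer. Outside $E_j$, it has the same dwell in $\mathcal I_j$ and in $\mathcal Q_j$.

### 6.3. Projects That Do Not Notice the Added Layer

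**Lemma 5.** $\sum_j\mathbb E[\Phi_j1_{E_j^c}]=O(D^2)$.

**Proof.** Put $A=2D+1$. For $0\le k\le nD+1$, let $t_{jk}(s)$ be the total dwell, in the collection $\mathcal L_{j,<k}$, of the projects with position below $s$. Let $\kappa_j(s)$ be the largest $k$ such that $t_{jk'}(s)\le AH_0$ for all $k'\le k$. It is nonincreasing in $s$. We compare $k=X_j$ with $\kappa_j(S)$.

*Case $k>\kappa_j(S)$.* Then $t_{jk'}(S)>AH_0$ for some $k'\le k$. The instance $\mathcal I_j$ is obtained from $\mathcal L_{j,<k'}$ by inserting at most $2(n+1)N(j,k')$ projects. Each insertion changes the successor of at most one old project, whose dwell is at most $\ell(j,k')/B$. The total dwell before $S$ thus falls by at most $2(n+1)H_0/B\le H_0$. Hence

$$\Phi_j\le\beta^{2DH_0}\le e^{-D}\le1/n.$$

*Case $k<\kappa_j(S)$.* Given $X_j=k$, the $n+1$ groups of level $k$ in $\mathcal Q_j$ are exchangeable. Call a member of one of them *timely* if, after its group is deleted, the projects before its position have total dwell at most $AH_0$. In the present case the tagged project is timely.

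Consider the last timely project. The timely projects of the other groups precede it, so their total dwell in $\mathcal Q_j$ is at most $AH_0$, by monotonicity under deletion. Its own group has total dwell at most $H_0$. By exchangeability, the timely test projects have expected total dwell in $\mathcal Q_j$ at most $(A+1)H_0/(n+1)$. Since $N(j,k)\ell(j,k)=H_0$, this case contributes at most $(A+1)/(n+1)$ to $\mathbb E[\Phi_j1_{E_j^c}]$.

*Case $k=\kappa_j(S)$.* Condition on all the layers. By monotonicity, the vector $(\kappa_j(s))_j$ takes at most $2n^3$ values as $s$ varies. The profile $X$ is independent of this set of vectors. By Lemma 4 and a union bound, the expected number of stages in this case is at most $96D^2+2n^{-8}$.

Summing the three cases over the stages proves the lemma. □

### 6.4. The Added Layer Is Rarely Noticed

**Lemma 6.** $\sum_j\mathbb P(E_j)=O(D^2)$.

**Proof.** Put $\Delta(j,k)=n^{-4}/N(j,k)$ and $\delta(j,k)=n^{-7}/N(j,k)$. Let $C_{jk}(s)$ be the dyadic interval of length $\delta(j,k)$ containing $s$. Call such an interval $C$ *screened* for $(j,k)$ if

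$$\mathbb P(S\in C,\ X_j<k)\ge n^{-3}|C|.$$

Fix $j$ and write $k=X_j$, $C=C_{jk}(S)$, and $N,\Delta,\delta$ for the corresponding values. Call the projects of $\mathcal L_{j,<k}$ *lower*. We first show that each of four events has probability $O(1/n)$.

(i) *A project of $\mathcal L_{jk}$ lies in $(S,S+\Delta)$.* Each such project has position density at most $1/q_{jk}$. The probability is thus at most $\sum_k(n+1)N(j,k)\Delta(j,k)\le2/n$.

(ii) *$N\mu_X(C)\ge n$, and the tagged project is the last test project in $C$.* Given $X$, the tagged project is the last test project in any specified interval with probability at most $1/N$. At most $N/n$ of the intervals have $N\mu_X(C)\ge n$. The probability is thus at most $1/n$.

(iii) *$C$ is screened but contains no lower project.* Every nonempty lower layer has at least $BN$ independent single projects. They all miss $C$ with probability at most $\exp(-BNn^{-3}\delta)=e^{-n}$.

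(iv) *$C$ contains a lower project, but $(S,S+\Delta)$ contains none.* Then $S$ lies within $\delta$ after a lower project that is not followed by another within distance $\Delta$. There are at most $2/\Delta$ such projects. For each level $k$, this confines $S$ to a set of length at most $2\delta/\Delta=2n^{-3}$, determined by the layers. A union bound over levels gives $2/n$.

Suppose that $E_j$ occurs and none of (i)–(iv) does. By (i), the interval $(S,S+\Delta)$ contains no project of $\mathcal Q_j$. By (ii), $\mu_X(C)<n/N=n^8|C|$. By (iv) and (iii), $C$ is not screened.

Let $\chi_j(s)$ be the largest level $k'$ for which $C_{jk'}(s)$ is not screened for $(j,k')$. Level 0 always qualifies. We have just shown that $X_j\le\chi_j(S)$. Strict inequality is rare, because

$$\mathbb P\big(X_j<\chi_j(S)\big)\le\sum_{k'}\ \sum_{C'\text{ not screened for }(j,k')}\mathbb P(S\in C',\ X_j<k')\le n^2\cdot n^{-3}.$$

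Consequently $\sum_j\mathbb P(E_j)\le O(1)+\mathbb E[Y]$, where $Y$ counts the stages $j$ with

$$X_j=\chi_j(S)\quad\text{and}\quad\mu_X\big(C_{jX_j}(S)\big)<n^8\,\delta(j,X_j).$$

There are at most $n^3$ distinct lengths $\delta(j,k)$. For each such length $\eta$, put

$$Y_\eta(x,s)=\#\{j:\ x_j=\chi_j(s),\ \delta(j,x_j)\ge\eta\}.$$

The event $\chi_j(s)=k$ involves only the intervals $C_{jk'}(s)$ with $k'\ge k$, and $\delta(j,k')$ increases with $k'$. Hence $Y_\eta(x,\cdot)$ is constant on each dyadic interval $I$ of length $\eta$.

If $Y\ge96D^2$, let $\eta$ be the least length $\delta(j,X_j)$ among the counted stages. Then $Y_\eta(X,S)\ge96D^2$, and the dyadic interval $I$ of length $\eta$ containing $S$ has $\mu_X(I)<n^8\eta$. For a fixed $\eta$, these two conditions have joint probability

$$\sum_{x,I}\mathbb P(X=x)\,\mu_x(I)\,1_{\{Y_\eta(x,I)\ge96D^2,\ \mu_x(I)<n^8\eta\}}\le n^8\sum_I\eta\,\mathbb P\big(Y_\eta(X,I)\ge96D^2\big)\le n^{-4},$$

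by Lemma 4. Thus $\mathbb P(Y\ge96D^2)\le1/n$, and $\mathbb E[Y]\le96D^2+1$. □

We can now complete the proof of Theorem 3.

**Proof of Theorem 3(b).** Consider $\mathcal I_j$ and put $z=z(j,X_j)$. Working on each test project through its block $j$ earns at least $z$ per period for at least $H_0$ periods. Hence $V^*\ge zH(1-e^{-1/2})\ge zH/3$.

Split the reward of the one-pass schedule into three parts.

- The blocks before $j$ of a project of level $l$ total at most $2z(j,l)\ell(j,l)/B$. There are at most $(n+1)N(j,l)$ such projects. Over all $l\le X_j$, these blocks give at most $4(n+1)zH/B$.
- Block $j$ of the test projects gives at most $zH_0$ times the average of $\Phi_j$ over the choices of the tagged project.
- Every other period pays at most $z/B$, for a total of at most $zH/B$.

By Lemma 3, $\mathbb E[V(\mathcal I_j)/V^*(\mathcal I_j)]\le3\,\mathbb E[\Phi_j]+O(1/n)$. By Lemmas 5 and 6, its average over $j$ is $O(D^2/n)$, with an absolute constant.

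This holds for every value of the common seed, and so also after averaging over it. Some fixed labelled instance therefore has $V/V^*=O(D^2/n)$, where $V$ is averaged over all seeds. The result follows from (7). □

## 7. Conclusions

We have quantified the impossibility theorem of Banks and Sundaram. The AT index has no constant-factor guarantee in the model of [5], and neither does any other index, deterministic or randomized. The best deterministic guarantee is asymptotically the square root of that of the AT index. It is obtained by feeding longer setup delays to the existing index algorithm. Random padding improves the guarantee exponentially, and one shared price makes it constant.

These are worst-case statements, and they do not imply that padding helps on typical instances. Our lower bounds use either setup costs or state-dependent delays. We have not determined the exact minimax loss when $\beta^3+\beta<1$, and a factor of order $(\log\log H)^4$ separates the two bounds in Theorem 3.

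## References

1. Gittins, J.C. Bandit processes and dynamic allocation indices. *J. R. Statist. Soc. Ser. B* **1979**, *41*, 148–177.
2. Banks, J.S.; Sundaram, R.K. Switching costs and the Gittins index. *Econometrica* **1994**, *62*, 687–694.
3. Asawa, M.; Teneketzis, D. Multi-armed bandits with switching penalties. *IEEE Trans. Automat. Control* **1996**, *41*, 328–348.
4. Niño-Mora, J. A faster index algorithm and a computational study for bandits with switching costs. *INFORMS J. Comput.* **2008**, *20*, 255–269.
5. Niño-Mora, J. Fast two-stage computation of an index policy for multi-armed bandits with setup delays. *Mathematics* **2021**, *9*, 52.
6. Li, J.; Liu, D. Multi-token Markov game with switching costs. *arXiv* **2021**, arXiv:2107.05822.
7. Farias, V.F.; Madan, R. The irrevocable multiarmed bandit problem. *Oper. Res.* **2011**, *59*, 383–399.
8. Guha, S.; Munagala, K. Approximation algorithms for Bayesian multi-armed bandit problems. *arXiv* **2013**, arXiv:1306.3525.
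9. Whittle, P. Multi-armed bandits and the Gittins index. *J. R. Statist. Soc. Ser. B* **1980**, *42*, 143–149.
10. Brown, D.B.; Smith, J.E. Optimal sequential exploration: Bandits, clairvoyants, and wildcats. *Oper. Res.* **2013**, *61*, 644–665.
11. Chawla, S.; Christou, D.; Harlev, A.; Scully, Z. Combinatorial selection with costly information. *arXiv* **2024**, arXiv:2412.03860.
12. Benjamini, I.; Pemantle, R.; Peres, Y. Unpredictable paths and percolation. *Ann. Probab.* **1998**, *26*, 1198–1211.
13. Häggström, O.; Mossel, E. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Ann. Probab.* **1998**, *26*, 1212–1231.
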